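# Balanced Cascaded CDC Schemes Beyond 1-Designs: Fourth-Order Bounds on the Optimal Load for $r=s$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider cascaded coded distributed computing (CDC) on $K$ nodes with $r=s=K-m$, where $m\ge2$ and $K\ge3m$. Cheng, Luo, Cao, Ezerman, and Ling reached the communication load $m/K$ with a cyclic $1$-design. We ask how far this can be lowered by balanced schemes, in which all nodes store equally many files and compute equally many functions. The code and the numbers of files and functions are unrestricted.

The load is never below $L_0=\frac{m(K-m)}{K(K-1)}$. Let $m'=m/\gcd(K,m)$, and let $\psi(z)\sim\log z/\log\log z$ be the least integer $h\ge2$ with $h^h\ge z$. We construct schemes whose load exceeds $L_0$ by $O\big((m/K)^4\psi(m')\big)$. This order is optimal when $m\nmid K$, $K\ge m^{2+\varepsilon}$, and $K$ is large. If, in addition, $K$ exceeds a fixed power of $m$, we identify the leading constant as a design-theoretic parameter. In contrast, every balanced scheme whose file placement is a $1$-design exceeds $L_0$ by at least $\frac16(m/K)^3$ times the distance from $K/m$ to the nearest integer.

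## I. Introduction

Coded distributed computing, due to Li, Maddah-Ali, Yu, and Avestimehr [1], uses repeated Map computations to reduce the traffic in a MapReduce job. The traffic depends on the code, on the placement of the files, and on the assignment of the Reduce functions. We optimize all three when the replication is large.

### A. Coded Distributed Computing Scheme

A $(K,N,Q,r,s)$ scheme has $K$ nodes, $N$ files, and $Q$ Reduce functions. A file is stored by $r$ nodes on average, and every function is computed by $s$ nodes. The communication load $L$ is the normalized number of bits that the nodes multicast. Throughout,
$$r=s=K-m,\qquad m\ge2,\qquad K\ge3m,\qquad \delta=\frac mK .$$

The multicast gain $s\delta/L$ is the average number of nodes served by a transmitted bit. For balanced schemes it is at most $K-1$, which means that
$$L\ge L_0:=\frac{m(K-m)}{K(K-1)} .$$
We call $\mathcal E=L-L_0$ the *excess* of a scheme. The gain falls short of $K-1$ by exactly $(K-1)\mathcal E/L$.

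### B. Known Results on Cascaded Coded Distributed Computing Schemes

The scheme of [1] assigns functions to all $s$-subsets of the nodes. Its load $L_{\rm Li}$ is optimal for that assignment. Woolsey, Chen, and Ji [2] observed that other assignments can do better.

Later constructions use symmetric designs [3], $t$-designs [4], and almost difference sets [5]. The schemes for $r=s$ in [4] and [5] have loads near or above $1/2$ when $N$ is large. Cheng, Luo, Cao, Ezerman, and Ling [6] treated the range $K\ge3m$ and obtained $L=\delta$ with $N=Q=K$. They showed that $L/L_{\rm Li}\to1$ along certain families.

In all these schemes the placement is a $1$-design, that is, every file is stored exactly $r$ times. The converses in [1], [2], and [7] fix the Reduce assignment, and the one in [4] concerns one-shot linear delivery.

**Table I. Balanced schemes with $r=s=K-m$: known and new**

| Ref. | Conditions | $N$ | $Q$ | Excess |
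|---|---|---|---|---|
| [3] | a symmetric design exists | $K$ | $K$ | $\Theta(\delta^2)$ |
| [6] | $K\ge 3m$ | $K$ | $K$ | $\delta\frac{m-1}{K-1}=\Theta(\delta^2)$ |
| [1] | $K\ge 3m$ | $\binom Km$ | $\binom Km$ | $\Theta(\delta^3)$ |
| New | $K\ge C m\,\psi(m')$ | $O(K^3/m)$ | $Km^{O(1)}$ | $O(\delta^4\psi(m'))$ |

### C. Our Contributions

Our lower bounds hold for all balanced schemes, linear or not, and for all $N$ and $Q$.

- We reduce the excess from order $\delta^3$ to order $\delta^4$, times a factor that is at most logarithmic. This order, including that factor, is optimal for large $K\ge m^{2+\varepsilon}$ with $m\nmid K$. It is also optimal for most $K$ whenever $m$ and $K/m$ are both large (Theorem 3).
- When $m\nmid K$, $K\to\infty$, and $K$ exceeds a fixed power of $m$, the optimal excess is $(2+o(1))\kappa\delta^4$ (Theorem 4). Here $\kappa+K/m$ is the least number of distinct task lists in a balanced Reduce assignment. We find the order of $\kappa$ in this range (Theorem 5).
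- Placements that are $1$-designs have excess of order at least $\delta^3$, unless $K/m$ is close to an integer (Theorem 6). Uneven replication of the files is therefore necessary in general.

Several tools have earlier origins. Lemma 9 is a two-node case of a standard converse argument [1], [2], [8]. Lemma 7 is the cooperative data exchange condition [9], [10]. Determinant bounds have been used for related hypergraph problems in [11] and [12]. Producing large ratios from Hadamard-type matrices goes back to Håstad [13] and Alon and Vu [14].

Section II fixes the model. Section III states the results, and Section IV compares them with earlier schemes. Section V concludes. The proofs are in Appendices A to C.

## II. Preliminaries

We write $[n]=\{1,\dots,n\}$, and $\|z\|$ for the distance from $z$ to the nearest integer. We put $q=\lfloor K/m\rfloor$ and $m'=m/\gcd(K,m)$. The function $\psi(z)$ is the least integer $h\ge2$ with $h^h\ge z$. The constants $C,C_0,C_1,C_2$ and all implied constants are absolute, unless a subscript $\varepsilon$ appears.

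### A. Cascaded Coded Distributed Computing System

Each function $x\in[Q]$ and file $f\in[N]$ have an intermediate value (IV) $v_{x,f}$, which is an arbitrary string of $T$ bits.

- **Map Phase.** Each node computes all IVs of the files that it stores.
- **Shuffle Phase.** Node $u$ multicasts $\ell_u$ bits, which are a function of its own IVs.
- **Reduce Phase.** For each function $x$ assigned to it, a node must recover all the IVs $v_{x,f}$ without error.

The load is $L=\sum_u\ell_u/(QNT)$. As in [1] and [6], $r$ is the *average* number of nodes that store a file.

**Definition 1.** A scheme is *balanced* if each node stores $rN/K$ files, each node computes $sQ/K$ functions, and each function is computed by exactly $s$ nodes. We denote by $\mathcal E^*$ the infimum of the excess over all balanced schemes, with $N$, $Q$, and $T$ arbitrary.

**Lemma 1.** The balanced scheme of [1] satisfies
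$$\frac{\delta^3}{3}\le L_{\rm Li}-L_0\le\frac{m^2(m-1)}{K(K-1)^2}\le2\delta^3 .$$

*Proof.* Let $Z$ be the size of the intersection of two independent uniform $m$-subsets of $[K]$. The load formula of [1] reads $L_{\rm Li}=\mathbb E\frac{m-Z}{K-1-Z}$, while $L_0=\mathbb E\frac{m-Z}{K-1}$. Hence
$$L_{\rm Li}-L_0=\mathbb E\,\frac{Z(m-Z)}{(K-1)(K-1-Z)} .$$
We have $\mathbb E\,Z(m-Z)=\frac{m^2(m-1)(K-m)}{K(K-1)}$. On the nonzero terms, $K-m\le K-1-Z\le K-1$. The bounds follow. ∎

### B. Structures from Combinatorial Designs

**Definition 2.** A *weighted design* of block weight $m$ consists of $n$ *classes* with positive integer weights $w_1,\dots,w_n$, together with rational numbers $\lambda_B\ge0$ for $B\subseteq[n]$, such that

- $w(B):=\sum_{i\in B}w_i=m$ whenever $\lambda_B>0$, and
- $\sum_{B\ni i}\lambda_B=1$ for each $i$.

The sets $B$ with $\lambda_B>0$ are the *blocks*. A class is *full* if its weight is $m$. We let $\kappa=\kappa(K,m)$ be the least value of $n-K/m$ over the weighted designs of total weight $K$.

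Such designs exist: take $K$ classes of weight $1$ and all $m$-subsets. Counting weight in two ways gives $\sum_B\lambda_B=K/m$.

A weighted design yields a balanced Reduce assignment. Group the nodes into classes of sizes $w_i$, and let a fraction $\delta\lambda_B$ of the functions be skipped exactly by the classes in $B$. Conversely, grouping the nodes of a balanced assignment by their task lists gives a weighted design.

The next fact follows from Cramer's rule and Hadamard's determinant bound.

**Lemma 2.** Let $A$ be a $0/1$ matrix with $t\ge1$ rows. For each vertex of $\{\lambda\ge0:A\lambda=\mathbf 1\}$, there is a positive integer $J\le t^{t/2}$ such that all coordinates of the vertex are multiples of $1/J$.

## III. Main Results

We first give the order of the optimal excess. Recall that $m\ge2$, $K\ge3m$, and $r=s=K-m$.

**Theorem 3.**

1. For all such $K$ and $m$, we have $\mathcal E^*=O\big(\delta^4\,\psi(\min\{m',q\})\big)$.
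2. For each $\varepsilon>0$ there are $c_\varepsilon>0$ and $K_\varepsilon$ with the following property. If $m\nmid K$ and $K\ge\max\{m^{2+\varepsilon},K_\varepsilon\}$, then $\mathcal E^*\ge c_\varepsilon\,\delta^4\psi(m')$.
3. Let $z=\min\{m,q\}$ exceed an absolute constant. Then $\mathcal E^*\ge\frac1{20}\delta^4\psi(z)$ for all but at most $m/\sqrt z$ of the values $K=qm,\dots,qm+m-1$.

For smaller $m$ we obtain the leading constant.

**Theorem 4.** There is a constant $C_0$ such that, as $K\to\infty$, uniformly over all $m$ with $m\nmid K$ and $m^{C_0}\le K$,
$$\mathcal E^*=(2+o(1))\,\kappa(K,m)\,\delta^4 .$$
The upper bound is attained by a linear scheme with $N\le3K^3/m$ and $Q\le Km^{C_0}$.

The factor $\psi$ comes from the following combinatorial statement.

**Theorem 5.** If $m\nmid K$, then $\kappa\ge\max\{3/2,\ \psi(m')/3\}$. There is a constant $C_1$ such that $\kappa\le C_1\psi(m')$ whenever $q\ge C_1\psi(m')$.

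The last theorem limits what $1$-designs can achieve.

**Theorem 6.** If a balanced scheme stores every file at exactly $r$ nodes, then
$$\mathcal E\ge\tfrac16\,\|K/m\|\,\delta^3 .$$

The reason for the fourth power is as follows. Two nodes with different task lists cause a loss proportional to the fraction of files that both of them lack. There are at least $n=1/\delta+\kappa$ task lists, and each node lacks a fraction $\delta$ of the files. So the missing sets must overlap by $\kappa\delta$ in total. Spread over $\binom n2$ pairs, this gives an overlap of about $2\kappa\delta^3$ per pair, and each overlap affects a fraction $\delta$ of the functions.

**Example 1.** Let $m=2$ and let $K$ be odd. Take $(K-3)/2$ full classes and three classes of weight $1$. Give each pair of the latter the coefficient $1/2$. This shows that $\kappa=3/2$, so
$$\mathcal E^*=(48+o(1))K^{-4}.$$
The scheme of [6] has excess $(2+o(1))K^{-2}$, and that of [1] has excess $(4+o(1))K^{-3}$. By Theorem 6, every $1$-design placement has excess at least $\frac23K^{-3}$.

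## IV. Comparative Performance

**The cyclic scheme.** Write $L^*=L_0+\mathcal E^*$. By Theorem 3,
$$\frac{K-m}{K-1}\le\frac{L^*}{\delta}\le\frac{K-m}{K-1}+O\big(\delta^3\psi(q)\big).$$
Lemma 1 also gives $L^*/\delta\le1-(m-1)(K-1-m)/(K-1)^2$. Hence, as $K\to\infty$, the scheme of [6] is asymptotically optimal among balanced schemes if and only if $m/K\to0$.

The multicast gain separates the schemes more clearly. It falls short of $K-1$ by $m-1$ in [6] and by $\Theta(m^2/K)$ in [1]. Under the hypotheses of Theorem 3(2), the least possible shortfall is $\Theta_\varepsilon(m^3\psi(m')/K^2)$.

These hypotheses cover much of the family studied in [6]. There $K=p^w+m$ and $m=\sum_ip^{v_i}$, with fixed distinct exponents. If the sum has at least two terms and all $v_i<w/2$, the optimal excess has order $\delta^4\log p/\log\log p$ as $p\to\infty$.

**The scheme of Li et al.** Lemma 1 and Theorem 3(1) give $L^*<L_{\rm Li}$ for every $m\ge2$, once $K/m$ exceeds an absolute constant.

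**Arbitrary 1-design placements.** Theorems 3 and 6 show that the best such placement has excess $\Omega\big(q\,\|K/m\|/\psi(q)\big)\cdot\mathcal E^*$. The factor tends to infinity if $q\to\infty$ and $\|K/m\|$ stays bounded away from $0$. Since $\|K/m\|\ge1/m$ for $m\nmid K$, it also does so throughout the range of Theorem 3(2) as $K\to\infty$.

**Remark 1.** The improvement concerns lower-order terms of the load. It costs more than $K$ files, and the IVs must be split into pieces. The scheme of [6] remains simpler.

## V. Concluding Remarks

For $m\nmid K$ and large $K\ge m^{2+\varepsilon}$, we have found the order of the optimal excess of balanced schemes with $r=s=K-m$. It has fourth order in $m/K$, it depends on the arithmetic of $K/m$, and no $1$-design placement attains it.

When $m\mid K$, and for the values of $K$ excluded from parts 2 and 3 of Theorem 3, we claim only the upper bound. Our lower bounds use the equal numbers of functions per node in Definition 1.

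## Appendix A: Proof of Theorem 5

**Lower bounds.** Take an optimal weighted design with $t$ classes that are not full, of total weight $\tau m$. They lie only in blocks of size at least $2$, and these blocks contain no full class. The coefficients of these blocks sum to $\tau$, so $\tau\le t/2$. Hence
$$\kappa=t-\tau\ge t/2. \tag{1}$$
If $m\nmid K$, then $t\ge3$, because $t=1$ is impossible and $t\in\{0,2\}$ makes $\tau$ an integer. Thus $\kappa\ge3/2$.

By Lemma 2, the coefficients can be chosen as multiples of $1/J$, where
$$J\le(2\kappa)^\kappa. \tag{2}$$
Their sum is $K/m$, so $m'\le J$. It follows that $\psi(m')\le\lceil2\kappa\rceil\le3\kappa$.

**Upper bound.** If $m\mid K$, then $\kappa=0$. Otherwise it suffices to prove the following claim.

*For $0<a<m$, there is a weighted design of block weight $m$ with $O(\psi(m))$ classes and total weight congruent to $a$ modulo $m$.*

Indeed, we apply the claim with block weight $m'$ and residue $K/\gcd(K,m)$. We then multiply the weights by $\gcd(K,m)$ and add full classes until the total is $K$.

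*Step 1: From relations to designs.* Let $V$ be a finite set of formal variables, each with an integer value in $[0,m]$. A *relation* is a vector
$$\rho=\mathbf v_1+\dots+\mathbf v_j-\mathbf v_0\in\mathbb Z^V,\qquad j\ge0,$$
of total value zero, in which no variable occurs more than twice. Its length is $|\rho|=j+1$. Let $\mathbf a$ and $\mathbf m$ be variables of values $a$ and $m$. Suppose that
$$\sum_\rho\alpha_\rho\,\rho=\mathbf z-\frac am\mathbf m,\qquad\alpha_\rho\in\mathbb Q_{\ge0},\quad\mathbf z\in\mathbb Z^V. \tag{3}$$
Then $\mathbf z$ has value $a$. We construct a design with $O(|V|+\sum\alpha_\rho|\rho|)$ classes and total weight congruent to $a$.

Give each variable $\mathbf v$ a twin $\bar{\mathbf v}$, so that their values add up to $m$. Consider the following multisets, each of total value $m$.

- For each relation $\rho$, take $\{\mathbf v_1,\dots,\mathbf v_j,\bar{\mathbf v}_0\}$ with coefficient $\alpha_\rho$.
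- Take $\{\mathbf m\}$ with coefficient $a/m$.

Let $\chi(\cdot)$ be the resulting total multiplicity of a symbol. By (3), $\chi(\mathbf v)-\chi(\bar{\mathbf v})$ is the $\mathbf v$-coordinate of $\mathbf z$, which is an integer. Add $\{\mathbf v,\bar{\mathbf v}\}$ with a coefficient in $[2,3)$ that makes both multiplicities integers.

For each symbol, create as many classes as its multiplicity, each with the value of the symbol as its weight. Spread the coefficient of each multiset uniformly over all ways to realize it by distinct classes. This is possible because every symbol has at least two classes. Each class is then covered with total coefficient $1$. Finally, delete the classes of weight $0$. Modulo $m$, the total weight equals the value of $\mathbf z$, as required.

*Step 2: The relations.* Let $h$ be the least power of $2$ with $h\ge\psi(m)$. We may assume that $m\ge h^2$. For the finitely many other $m$, use $m+a$ classes of weight $1$.

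Let $M$ be the largest power of $h$ with $h^2M\le m$. Then $M$ divides $h^h$. Let $P=2^gM$ be the largest power of $2$ not exceeding $m$, so that $g<3\log_2h$.

Introduce variables $\mathbf p_j$ of value $2^jM$ for $0\le j\le g$, and $\mathbf c_d$ of value $dM$ for $0\le d<h$. Use the *short* relations
$$2\mathbf p_j-\mathbf p_{j+1},\qquad-\mathbf c_0,\qquad\mathbf c_{d-1}+\mathbf p_0-\mathbf c_d .$$

We need one more device. Let $U$ be a set of variables of total value at most $m$, with $h$ partitions $U=U_j^+\sqcup U_j^-$. *Splitting* $U$ introduces variables $\mathbf y_j^\pm$ and $\mathbf t$, whose values are the total values of $U_j^\pm$ and $U$. It adds the *long* relations $\sum U_j^\pm-\mathbf y_j^\pm$ and the short relations $\mathbf y_j^++\mathbf y_j^--\mathbf t$. The sum of these $3h$ relations is
$$h\Big(\sum U-\mathbf t\Big)\in h\mathbb Z^V. \tag{4}$$

Carry out the following for each $b\in\{a,m\}$, with separate new variables. Write
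$$b=x_0+\sum_{j\in I}2^jM,\qquad 0\le x_0<M,\quad I\subseteq\{0,\dots,g\}.$$
For $0\le i<h$, define $d_i$ and $x_{i+1}$ by $hx_i=d_iM+x_{i+1}$ with $0\le x_{i+1}<M$. Then $x_h=0$. Introduce variables $\mathbf x_0,\dots,\mathbf x_{h-1}$ with these values, and let $\mathbf x_h$ be the zero vector. Add the short relation $\mathbf x_0+\sum_{j\in I}\mathbf p_j-\mathbf b$.

Let $H$ be a Hadamard matrix of order $h$, indexed from $0$.

- Split $\{\mathbf x_0,\dots,\mathbf x_{h-1}\}$ by the signs in the rows of $H$. Call the new variables $\mathbf y_j^\pm$.
- Split the set of all $\mathbf y_j^\pm$, whose total value is below $h^2M\le m$. The positive part of the $i$th partition contains $\mathbf y_j^+$ if $H_{ji}=1$, and $\mathbf y_j^-$ otherwise. Call the new variables $\mathbf u_i^\pm$.

Since $H^{\mathsf T}H$ is $h$ times the identity, $h\mathbf x_i-\mathbf u_i^++\mathbf u_i^-$ is a combination of long relations with coefficients in $\{0,\pm1\}$. In particular it has value zero. We may therefore add the short relations
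$$\mathbf u_i^-+\mathbf c_{d_i}+\mathbf x_{i+1}-\mathbf u_i^+ .$$

In all, there are $O(h)$ variables. The short relations have total length $O(h)$. There are $8h$ long relations, each of length $O(h)$.

*Step 3: The combination.* By Step 2, each vector $h\mathbf x_i-\mathbf x_{i+1}-d_i\mathbf p_0$ is a combination of relations with coefficients in $\{0,\pm1\}$. Telescoping gives
$$\mathbf x_0-\frac{x_0}M\mathbf p_0=\sum_{i=0}^{h-1}h^{-i-1}\big(h\mathbf x_i-\mathbf x_{i+1}-d_i\mathbf p_0\big).$$
So this vector is a combination of relations with coefficients at most $2/h$ in absolute value. We also have
$$\mathbf p_j-2^{j-g}\mathbf p_g=\sum_{l=j}^{g-1}2^{j-l-1}(2\mathbf p_l-\mathbf p_{l+1}).$$
Together with the relation for $\mathbf b$, these identities express $\mathbf b-\frac bP\mathbf p_g$ as a combination of relations. In absolute value, the coefficients are at most $2$ on short relations and at most $2/h$ on long ones. Hence
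$$\mathbf a-\frac am\mathbf m=\Big(\mathbf a-\frac aP\mathbf p_g\Big)-\frac am\Big(\mathbf m-\frac mP\mathbf p_g\Big)$$
has such an expression, with bounds $4$ and $2/h$.

Add $4$ to the coefficient of every short relation. Then add $2/h$ to the coefficient of every relation that belongs to a splitting. All coefficients are now nonnegative. By (4), the sum has changed by an integer vector. Thus (3) holds with $\sum\alpha_\rho|\rho|=O(h)$, and Step 1 proves the claim. ∎

## Appendix B: Proofs of the Upper Bounds in Theorems 3 and 4

A *packet* is a linear combination of equally long pieces of IVs. A node *holds* a packet if it stores all the files involved. The *size* of a collection of packets is its number of bits divided by $QNT$.

**Lemma 7.** Let $\Lambda$ be rational. Suppose that, for every nonempty set $S$ of nodes, the packets held by no member of $S$ have size at most $\Lambda\frac{K-|S|}{K-1}$. Then, for suitable $T$, all nodes can learn all packets with load $\frac K{K-1}\Lambda$.

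*Proof.* Cut the packets into symbols of a large binary field, so that size $\Lambda/(K-1)$ corresponds to an integer number $R$ of symbols. Each node sends $R$ linear combinations of the symbols that it holds.

Fix a node $u$ and a nonempty set $\mathcal A$ of symbols that $u$ does not hold. Let $S\ni u$ be the set of nodes that hold none of them. The other nodes make $(K-|S|)R\ge|\mathcal A|$ transmissions, each of which can involve a symbol of $\mathcal A$. By Hall's theorem, the unknown symbols of $u$ can be matched to distinct transmissions that can involve them. So a maximal minor of the decoding matrix of $u$ is a nonzero polynomial in the coding coefficients. Over a large enough field, these $K$ minors can be made nonzero simultaneously. ∎

**Lemma 8.** Let $K\ge9m$. Partition the nodes into $n=1/\delta+\beta$ nonempty classes of size at most $m$, where $3/2\le\beta\le1/(2\delta)$. Let each function $x$ have a set $B(x)$ of classes, and let each class belong to $B(x)$ for a fraction $\sigma\le\delta$ of the functions.

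Then there is a placement of $N\le3K^3/m$ files, in which each node lacks exactly $\delta N$ files, with the following property. The IVs of each $x$ can be delivered to all nodes outside the classes in $B(x)$ with load at most
$$\frac K{K-1}\,\delta(1-\sigma)+\frac{2\beta\delta^4}{1-2\delta}.$$

*Proof.* Denote the classes by $\mathcal C_1,\dots,\mathcal C_n$. Name the nodes of $\mathcal C_i$ as $(i,b)$, with distinct $b\in[m]$. Put
$$N=Kn(n-1)(m-1),\qquad p=\frac{\beta\delta}{n(n-1)} .$$
Since $n\le3/(2\delta)$, we have $N\le3K^3/m$. Since $n-1\ge1/\delta\ge9$ and $\beta\le n/3$, we have $p\le\beta\delta^3$ and $p\le\delta/27$.

**Map Phase.** Divide the files into equal parts $F_1,\dots,F_n$. Inside $F_j$, choose disjoint *slices* $R_{i,j,b}$ for $i\ne j$ and $b\in[m]$. Each slice has $pN/(m-1)=nm-K$ files. The slices fit, because $(n-1)mp/(m-1)\le2\beta\delta/n\le1/n$.

Node $(i,b)$ stores all files except those in $F_i$ and those in the slices $R_{i,j,b'}$ with $j\ne i$ and $b'\ne b$. It lacks a fraction $1/n+(n-1)p=\delta$ of the files. Two nodes from different classes both lack a fraction exactly $2p$.

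**Shuffle Phase.** Cut each IV into $K-2m$ pieces. For each ordered pair $(i,j)$, label the piece positions by distinct nodes outside $\mathcal C_i\cup\mathcal C_j$. Let $v^t_{x,i,j,b}$ be the vector of the pieces labelled $t$ of the IVs $v_{x,f}$ with $f\in R_{i,j,b}$. It is zero if $t$ is not a label for $(i,j)$.

For each function $x$, write $B=B(x)$ and form the following packets. Each coordinate of a vector is one packet.

1. All pieces of $v_{x,f}$ with $f\in F_j$ and $j\notin B$, except when $f$ lies in a slice $R_{i,j,b}$ with $i\in B$.
2. The vectors $\sum_{j\notin B}v^t_{x,i,j,b}$, for $i\in B$, $b\in[m]$, and $t\notin\mathcal C_i$.
3. The vectors $\sum_{i\notin B}\big(v^t_{x,i,j,b}-v^t_{x,i,j,1}\big)$, for $j\in B$, $2\le b\le m$, and $t\notin\mathcal C_j$.

Node $t$ holds all packets with superscript $t$. We deliver all packets to all nodes by Lemma 7, whose hypothesis is checked below.

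**Reduce Phase.** Consider a node $u=(c,b_0)$ and a function $x$ with $c\notin B$. The node obtains the IVs for $F_c$ from the packets of types 1 and 2. In type 2, it knows every term except the one with $j=c$.

It obtains the IVs for $R_{c,j,b}$ from type 1 if $j\notin B$. If $j\in B$, it cancels the terms with $i\ne c$ in type 3. This leaves $m-1$ differences, and these suffice because $u$ stores $R_{c,j,b_0}$.

**The hypothesis of Lemma 7.** For a function with $c\notin B$, the decoding just described shows that the packets not held by $u$ are exactly as many as the pieces that $u$ needs.

For a function with $c\in B$, node $u$ holds all packets except possibly two kinds. These are the packets of type 2 with $i=c$ and $b\ne b_0$, and those of type 3 with $j=c$. They form at most $2(m-1)(K-1)$ vectors.

Hence the packets not held by $u$ have size at most
$$\Lambda:=\delta(1-\sigma)+2\sigma p\,\frac{K-1}{K-2m},\qquad\text{where }\ \tfrac89\delta\le\Lambda\le\delta .$$

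*Case 1: $S$ lies in one class $\mathcal C_c$.* Fix $u\in S$. Every other node $(c,b)\in S$ holds the type 1 packets from the slices $R_{c,j,b}$, for the functions with $c,j\notin B(x)$. Node $u$ does not hold them. These collections are disjoint for different $b$. Each has size at least
$$(1-2\delta)\frac{(n-1)p}{m-1}=\frac{(1-2\delta)\beta\delta}{n(m-1)}\ge\frac{\delta^2}{m-1}\ge\frac{\Lambda}{K-1}.$$
Here we used $(1-2\delta)\beta\ge1+\beta\delta=n\delta$. Thus the packets held by no member of $S$ have size at most $\Lambda-(|S|-1)\Lambda/(K-1)$, as required.

*Case 2: $S$ meets two classes.* The type 1 packets held by no member of $S$ have size at most $2p$. There are none if $|S|>2m$. So their size is at most $2p(K-|S|)/(K-2m)$.

The average of $|B(x)|$ is $n\sigma\le3/2$. The packets with a given superscript therefore have size at most
$$\frac32\cdot\frac{(2m-1)p}{(m-1)(K-2m)}\le\frac{4.5\,p}{K-2m}.$$
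Only superscripts outside $S$ contribute. The total is at most
$$6.5\,p\,\frac{K-|S|}{K-2m}\le\frac\delta3\cdot\frac{K-|S|}{K}\le\Lambda\,\frac{K-|S|}{K-1}.$$

Lemma 7 now gives the load $\frac K{K-1}\delta(1-\sigma)+\frac{2\sigma p}{1-2\delta}$. Since $\sigma p\le\beta\delta^4$, the lemma follows. ∎

**Upper bound in Theorem 4.** Take $C_0\ge2$ and $K$ large. Theorem 5 gives $3/2\le\kappa\le C_1\psi(m)\le1/(2\delta)$. Apply Lemma 8 to the assignment from an optimal weighted design, with $\sigma=\delta$ and $\beta=\kappa$. The excess is at most $2\kappa\delta^4/(1-2\delta)$. By (2), we may take $Q=JK/m$ with $J\le m^{O(1)}$. ∎

**Proof of Theorem 3(1).** For bounded $q$, use Lemma 1. Assume that $q$ is large, so that $\psi(q)$ is much smaller than $q$. Splitting a class in two does not change the assignment, so we can raise $\beta$ by $2$ to meet the condition $\beta\ge3/2$.

If $m'\le q$, Theorem 5 and Lemma 8 give the bound directly.

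Now let $m'>q$, so that $m>q$. Put $t_0=\lceil2C_1\psi(q)\rceil$. Let $K'$ be the least integer with $mK'/q\ge K+4t_0$, and put
$$\tau=K'/q,\qquad W=m\tau-K .$$
Then $4t_0\le W\le4t_0+m/q\le m$.

By Theorem 5 and (1), there is a weighted design of block weight $q$ and total weight $K'$ with at most $t_0$ classes that are not full. Multiply its weights by $m/q$ and round down. The total is still at least $K$. Reduce it to $K$ by shrinking four of the full classes as evenly as possible. All weights stay positive.

Keep the coefficients $\lambda_B$. Each block now has a deficiency $D_B=m-w(B)$ with $0\le D_B\le W/2$, and $\sum_B\lambda_BD_B=W$. Let a fraction $\lambda_B/\tau$ of the functions have $B(x)=B$. Then $\sigma=1/\tau$, and
$$0\le\delta-\sigma\le\delta^2W/m=O(\delta^3\psi(q)).$$
After splitting two classes, $2\le\beta\le t_0+3$. So Lemma 8 gives load $L_0+O(\delta^4\psi(q))$.

It remains to make the assignment balanced by removing tasks, which cannot increase the load. Identify each block with its set of nodes. We want to send $\lambda_BD_B$ units from each block $B$ to the nodes outside it, at most $\lambda_B$ to any one node, so that every node receives $W/K$. By the max-flow min-cut theorem, this is possible if
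$$\sum_B\lambda_B\min\{D_B,|S\setminus B|\}\ge|S|\,W/K\qquad\text{for all node sets }S.$$
For $|S|\ge m$, the left side equals $W$. For $|S|<m$, it is at least
$$\frac1m\sum_{u\in S}\sum_{B\not\ni u}\lambda_BD_B\ge\frac{|S|\,W}{2m}\ge\frac{|S|\,W}{K}.$$

So a rational flow exists. The flow out of $B$, divided by $\lambda_B$, is a convex combination of indicator vectors of $D_B$-sets outside $B$. Let these sets also skip the functions of $B$, in the corresponding proportions. Each function is then skipped by exactly $m$ nodes. Each node skips a fraction $(1+W/K)/\tau=\delta$ of the functions. ∎

## Appendix C: Proofs of the Lower Bounds in Theorems 3, 4, and 6

Fix a balanced scheme. Let $\mathcal X_u$ be the set of functions that node $u$ does not compute, and let $\mathcal Y_u$ be the set of files that it lacks. Define
$$d(u,v)=\frac{|\mathcal X_u\setminus\mathcal X_v|}{\delta Q},\qquad y(u,v)=\frac{|\mathcal Y_u\cap\mathcal Y_v|}{\delta N},\qquad\epsilon_u=\max_v\,d(u,v)\,y(u,v).$$
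All the sets $\mathcal X_u$ have size $\delta Q$, so $d$ is symmetric and obeys the triangle inequality. Each function is skipped by $m$ nodes, so
$$\sum_v\big(1-d(u,v)\big)=m\qquad\text{for every }u. \tag{5}$$

**Lemma 9.** We have $\mathcal E\ge0$ and $\sum_u\epsilon_u\le m\mathcal E/\delta^3$.

*Proof.* Fix $u$ and $v$. Let $\mathcal A$ consist of the IVs $v_{x,f}$ with $x\notin\mathcal X_u$ and $f\in\mathcal Y_u$. Let $\mathcal A'$ consist of those with $x\in\mathcal X_u\setminus\mathcal X_v$ and $f\in\mathcal Y_u\cap\mathcal Y_v$. Fix all the other IVs.

This fixes the IVs and the message of $u$. So the messages of the other nodes determine $\mathcal A$. All IVs held by $v$ are then known, so the messages also determine $\mathcal A'$. Therefore
$$\sum_{t\ne u}\ell_t\ge QNT\big(\delta(1-\delta)+\delta^2\epsilon_u\big).$$
Summing over $u$ gives $(K-1)\mathcal E\ge\delta^2\sum_u\epsilon_u$. ∎

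Suppose that the nodes are partitioned into classes $\mathcal C_1,\dots,\mathcal C_n$. Each class has a representative, which we also denote by $i$. Put
$$\omega_i=\frac{|\mathcal C_i|}m,\qquad\xi_i=\frac1m\sum_{u\in\mathcal C_i}d(u,i),\qquad\omega(B)=\sum_{i\in B}\omega_i .$$
Note that $\sum_i\omega_i=1/\delta$. Let $\delta\lambda_B$ be the fraction of functions $x$ with $\{i:x\in\mathcal X_i\}=B$. Then $\sum_{B\ni i}\lambda_B=1$ for each $i$, and $\sum_B\lambda_B=1/\delta$.

**Lemma 10.** If $\sum_i\xi_i\le\xi$, then
$$\omega_i\le1+\xi_i,\qquad\sum_{j\ne i}\omega_j\big(1-d(i,j)\big)\le1-\omega_i+\xi,\qquad\sum_B\lambda_B|\omega(B)-1|\le2\xi .$$

*Proof.* For the first inequality, restrict (5) to $\mathcal C_i$. For the second, apply (5) with $1-d(i,v)\ge1-d(i,j)-d(j,v)$ for $v\in\mathcal C_j$.

For the third, consider a function $x$ with associated set $B$. The number $|m\omega(B)-m|$ is at most the number of nodes that disagree with their representative about $x$. A node $u\in\mathcal C_i$ disagrees on a fraction $2\delta\,d(u,i)$ of the functions. Now average over $x$. ∎

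The next lemma shows that a scheme with small excess contains an approximate weighted design with few classes.

**Lemma 11.** Let $0<\gamma\le1/100$ and $k\ge\max\{1,\mathcal E/\delta^4\}$. Suppose that $\xi:=100k^2\delta/\gamma^3\le\gamma$. Then there is a positive integer $J\le(3k)^{2k}$ such that

- (a) $K/m$ is within $10\xi$ of a multiple of $1/J$;
- (b) if $6mJ\xi<1$, then $\kappa\le(\frac12+3\gamma)k$.

*Proof.* Put $\eta=\gamma^3/(100k)$, so that $k\delta=\eta\xi$. Scan the nodes in nondecreasing order of $\epsilon_u$. Node $u$ joins the class of an earlier representative $i$ with $y(u,i)\ge\eta$, if there is one. Otherwise it becomes the representative of a new class.

Distinct representatives satisfy $y(i,j)<\eta$. Each $u\in\mathcal C_i$ satisfies $d(u,i)\le\epsilon_u/\eta$ and $\epsilon_i\le\epsilon_u$. By Lemma 9,
$$\sum_i\xi_i\le\xi,\qquad\sum_i\omega_i\epsilon_i\le k\delta. \tag{6}$$
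For $j\ne i$, writing $y=y(1-d)+yd$ gives $y(i,j)\le\eta(1-d(i,j))+\epsilon_j$. Lemma 10 and (6) then yield
$$\sum_{j\ne i}\omega_j\,y(i,j)\le\eta(1-\omega_i)+2k\delta. \tag{7}$$

*Step 1: Most classes have about $m$ nodes.* The function $\sum_i\omega_i\mathbf 1_{\mathcal Y_i}$ on the files has mean $1$. Its mean square is therefore at least $1$, which says that
$$\sum_{i,j}\omega_i\omega_j\,y(i,j)\ge1/\delta=\sum_i\omega_i .$$
With (7), this gives $(1-\eta)\sum_i\omega_i(1-\omega_i)\le2k$. A term with $\omega_i>1$ is at least $-2\xi_i$.

Call a class *heavy* if $\omega_i\ge1-\gamma$, and *light* otherwise. The light classes thus have total $\omega$ at most $3k/\gamma$. The number $n_1$ of heavy classes satisfies
$$\frac1\delta-\frac{3k}\gamma-\xi\le n_1\le\frac1{(1-\gamma)\delta}. \tag{8}$$

*Step 2: There are few classes.* Take all heavy representatives and any $h\le6k/\gamma$ light ones. Applying inclusion–exclusion to their sets $\mathcal Y_i$ gives
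$$n_1+h\le\frac1\delta+\sum_{i<j}y(i,j),$$
where the sum runs over the chosen representatives.

For heavy $i\ne j$, Lemma 10 gives $d(i,j)\ge1-3\gamma$. Hence $y(i,j)\le(\epsilon_i+\epsilon_j)/(2(1-3\gamma))$. By (6) and (8), these pairs contribute at most
$$\frac{n_1}{2(1-3\gamma)}\cdot\frac{k\delta}{1-\gamma}\le\frac k{2(1-5\gamma)} .$$
By (7), a light representative contributes at most $2\eta$ with all the heavy ones together. The pairs that involve a light representative thus contribute at most $2h\eta+h^2\eta/2\le0.3\gamma k$. Therefore
$$n_1+h\le\frac1\delta+\Big(\frac12+3\gamma\Big)k .$$
With (8), this forces $h\le4k/\gamma$. Since $\lfloor6k/\gamma\rfloor>4k/\gamma$, there are fewer than $\lfloor6k/\gamma\rfloor$ light classes. We may take all of them, and we obtain
$$n\le\frac1\delta+\Big(\frac12+3\gamma\Big)k. \tag{9}$$

*Step 3: Rounding.* Let $I=\{i:\lambda_{\{i\}}<1/2\}$. Lemma 10 gives $\lambda_\emptyset\le2\xi$ and
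$$\sum_{i\notin I}|\omega_i-1|\le4\xi. \tag{10}$$
By (9),
$$\frac{|I|}2\le\sum_{|B|\ge2}\lambda_B|B|\le2\sum_{|B|\ge2}\lambda_B(|B|-1)=2\Big(n-\frac1\delta+\lambda_\emptyset\Big)\le1.1\,k .$$
So $|I|\le3k$.

For $A\subseteq I$, let $\phi(A)$ be the distance from $\omega(A)$ to $\{0,1\}$. For every $B$,
$$\phi(B\cap I)\le\big|\omega(B\cap I)+|B\setminus I|-1\big|\le|\omega(B)-1|+\sum_{i\in B\setminus I}|\omega_i-1| .$$
Hence $\sum_B\lambda_B\,\phi(B\cap I)\le6\xi$.

Consider the polytope of nonnegative vectors $(\lambda'_A)$, indexed by the nonempty subsets of $I$, with $\sum_{A\ni i}\lambda'_A=1$ for all $i\in I$. Intersecting each $B$ with $I$ gives a point of this polytope. So some vertex satisfies
$$\sum_A\lambda'_A\,\phi(A)\le6\xi. \tag{11}$$
By Lemma 2, its coordinates are multiples of $1/J$ with $J\le(3k)^{2k}$. If $I$ is empty, take $J=1$. Now
$$\frac Km=\sum_{i\notin I}\omega_i+\sum_A\lambda'_A\,\omega(A),$$
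so (10) and (11) prove (a).

The left side of (10) is a multiple of $1/m$, and that of (11) is a multiple of $1/(mJ)$. If $6mJ\xi<1$, both vanish. Then every class outside $I$ has exactly $m$ nodes, and every $A$ with $\lambda'_A>0$ has $\omega(A)=1$. This is a weighted design with $n$ classes and total weight $K$. So (9) proves (b). ∎

**Lower bound in Theorem 4.** It suffices to consider schemes with $\mathcal E\le2\kappa\delta^4$. Put $k=\max\{1,\mathcal E/\delta^4\}$. For large $K$, Theorem 5 gives $k\le2C_1\psi(m)$. Hence $k^2(3k)^{2k}\le m^{C_2}$ for some constant $C_2$.

Take $C_0\ge2C_2+4$ and fix $\gamma\le1/100$. Then
$$6m(3k)^{2k}\xi\le600\,\gamma^{-3}K^{-1/2}.$$
For large $K$, Lemma 11(b) therefore gives $\kappa\le(\frac12+3\gamma)k$. Since $\kappa\ge3/2$, we have $k>1$. Thus $\mathcal E\ge\kappa\delta^4/(\frac12+3\gamma)$. As $\gamma$ can be arbitrarily small, the bound follows. ∎

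**Proof of Theorem 3(2).** Put $\gamma=1/100$ and $k=\max\{1,\mathcal E/\delta^4\}$.

If $10^{10}k^2(3k)^{2k}<K/m^2$, then Lemma 11(b) applies. With Theorem 5, it gives $k\ge\kappa\ge\max\{3/2,\psi(m')/3\}$.

Otherwise $10^{10}k^2(3k)^{2k}\ge K^{\varepsilon/(2+\varepsilon)}$. For large $K$, this forces $k>1$ and $k\ge c_\varepsilon\psi(K)$.

In both cases $k=\mathcal E/\delta^4$, and the bound follows. ∎

**Proof of Theorem 3(3).** Put $\gamma=1/100$ and $k=\psi(z)/20$. For large $z$ we have $k\ge1$, $(3k)^{2k}\le z^{1/8}$, and $\xi\le\xi_0:=10^8k^2/z\le\gamma$.

If $\mathcal E^*<k\delta^4$, then Lemma 11(a) places $K/m$ within $10\xi_0$ of a fraction with denominator at most $z^{1/8}$. Modulo $1$, there are at most $z^{1/4}$ such fractions. Each accounts for at most $20\xi_0m+1$ residues of $K$ modulo $m$. For large $z$, the total is at most $m/\sqrt z$. ∎

**Proof of Theorem 6.** Put $\theta=\mathcal E/\delta^3$. Since $\|K/m\|\le1/2$, we may assume that $\theta\le1/12$.

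Each file is lacked by exactly $m$ nodes, so $\sum_vy(u,v)=m$. With (5) and Lemma 9, this gives, for every $u$,
$$\sum_v\big(1-d(u,v)\big)\big(1-y(u,v)\big)=\sum_vd(u,v)\,y(u,v)\le m\theta .$$
Let $\mathcal N_u=\{v:y(u,v)\ge2/3\}$. The nodes outside $\mathcal N_u$ contribute at most $3m\theta$ to (5). Hence $|\mathcal N_u|\ge(1-3\theta)m\ge3m/4$.

Choose a maximal set of representatives with pairwise $y<1/3$. Their sets $\mathcal N_i$ are disjoint, since a common member of $\mathcal N_i$ and $\mathcal N_j$ would give $y(i,j)\ge1/3$. Put $\mathcal N_i$ into class $i$. Assign every remaining node $v$ to a representative $i$ with $y(v,i)\ge1/3$. Then all $\omega_i\ge3/4$, and Lemma 10 applies with $\xi=3\theta$.

Summing $\omega_i\le1+\xi_i$ gives $K/m\le n+3\theta$.

For the other direction, note that $\sum_B\lambda_B(\omega(B)-1)=0$. By Lemma 10, the positive terms of this sum add up to at most $\xi$. For $|B|\ge2$ we have $|B|-1\le2(\omega(B)-1)$. Hence
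$$n-\frac Km=\sum_B\lambda_B(|B|-1)\le2\xi=6\theta .$$
Thus $\|K/m\|\le6\theta$. ∎
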